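# Rank 1 stable transformations: classification, universality and limits, with application to transported densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-based tensor reconstruction of densities relies on rank 1 stable transformations, that is, diffeomorphisms whose components and Jacobian determinant are products of univariate functions. We determine all of them: each is locally a monomial map composed with a triangular map. As a consequence, the standard Gaussian has rank one precisely in polyspherical coordinates. Approximation is far less rigid. One explicit sequence of rank 1 stable transformations admits arbitrarily accurate rank one approximations of *every* density, on a single layer. These transformations wind through all $2^d$ orthants, and we prove that an exponential cost of some kind is unavoidable. There is a dimension-free bi-Lipschitz image of the standard Gaussian for which, after any well-conditioned and roughly centred affine transport, every layered representation needs exponentially many layers, exponential rank or exponential winding.

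## 1. Overview

We determine the coordinate systems on which layer-based tensor reconstruction can be built, and how much compression they can provide. In the method of Eigel, Gruhlke and Marschall [7], a target density is pulled back through an inexact transport map. The result, called the perturbed prior, is cut into layers, and each layer is approximated by a tensor train (TT) in coordinates of its own. Moments reduce to univariate integrals because these coordinates are *rank 1 stable*. The only example given in [7] is the hyperspherical system, and that paper closes by asking which rank 1 stable transformations give a prescribed density low rank.

Behind this lies a more basic question, which does not seem to have been asked: *what rank 1 stable transformations are there, and are there enough of them to make up for an inexact transport?*

TT approximation of densities is developed in [4, 6]. Rohrbach, Dolgov, Grasedyck and Scheichl [14] bound the Cartesian ranks of Gaussians from above. Dektor and Venturi [5] compute linear coordinates that lower the rank. Tran and Truong [15] start from the fact that a chart following the level sets of a function gives rank one, and bound the cost of misalignment. Their charts depend on the function and need not have product structure. The lower bounds known to us, such as those in [8, 10, 12], keep the variables fixed up to their order. They do not apply when an infinite-dimensional family of nonlinear coordinates is available on every layer.

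We first classify the rank 1 stable transformations (Theorem 3.1). For centred Gaussians and exact rank one, this settles the question of [7]. A suitable transformation exists if and only if the precision matrix decomposes into blocks of size at most two. For the standard Gaussian, the suitable transformations are exactly the polyspherical coordinates (Theorem 3.2).

If an arbitrarily small error is allowed, the answer changes completely. A single sequence of transformations, independent of the density, reduces every density to rank one (Theorem 3.4). Hence no lower bound on the rank alone can hold, and the transformation has to be charged as well.

A very weak charge suffices, namely the number of orthants visited by a univariate factor. This number is $4$ for hyperspherical coordinates. We add it to the rank and sum over the layers. The resulting size never needs to exceed $2^d+1$, but it must be exponential in $d$ for certain Gaussians whose covariance is close to the identity (Theorem 5.1). A better affine transport would repair a Gaussian. Our main lower bound therefore concerns a high-dimensional banana density, and holds for all well-conditioned, roughly centred affine transports at once (Theorem 5.4). The exact transport of this density costs $\mathcal O(d)$ operations.

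Section 2 fixes the representation format. Section 3 contains the classification and the universal construction. Section 4 gives a general lower error estimate, which Section 5 applies to the two families of densities.

## 2. Density representation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean norm and the entrywise $\ell^1$ norm, $\odot$ for the entrywise product, and $x_S=(x_k)_{k\in S}$. For a density $f$ on $\mathbb R^d$ and a transport $\tilde T$, the *perturbed prior* is
$$\tilde f_0=(f\circ\tilde T)\,|\det\mathcal J_{\tilde T}|.$$
Pushing forward by $\tilde T$ preserves $L^1$ errors, so it suffices to study approximations of $\tilde f_0$.

Layers are connected. Thus $\hat X=\hat X_1\times\dots\times\hat X_d$ always denotes a product of bounded open intervals.

**Definition 2.1** (**rank 1 stability** [7]). A $C^1$ diffeomorphism $\Phi\colon\hat X\to\Phi(\hat X)\subset\mathbb R^d$ has *product form* if
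$$x=\Phi(\hat x)=\Phi_1(\hat x_1)\odot\dots\odot\Phi_d(\hat x_d)$$
for curves $\Phi_i=(\Phi_{ki})_{k=1}^d\colon\hat X_i\to\mathbb R^d$. It is *rank 1 stable* if, in addition, $|\det\mathcal J_\Phi|$ is a product of univariate functions.

No component $x_k$ vanishes identically. Freezing all variables but one therefore shows that every $\Phi_{ki}$ is $C^1$.

**Definition 2.2** (**orthant number**). The number $w(\Phi)$ is the largest number of open orthants met by one of the curves $\Phi_i$.

If the $\Phi_{ki}$ are polynomials of degree at most $p$, or trigonometric polynomials of that degree on one period, then counting zeros gives $w(\Phi)\le1+2dp$.

**Definition 2.3** (**layered representation**). Let $\Phi^1,\dots,\Phi^L$ be rank 1 stable, with pairwise disjoint images $X^1,\dots,X^L$. A *layered representation* is a function $g=\sum_\ell g_\ell$, where $g_\ell\in L^1(\mathbb R^d)$ vanishes outside $X^\ell$ and $g_\ell\circ\Phi^\ell$ is a tensor train [13] with ranks at most $r_\ell\ge1$. Its *size* is
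$$\operatorname{size}(g)=\sum_{\ell=1}^L\big(r_\ell+w(\Phi^\ell)\big).$$

The cores may be arbitrary real measurable functions, so the univariate bases are free of charge. Different layers may use unrelated transformations and variable orders.

**Lemma 2.4** (**each sign belongs to one variable**). *Let $\Phi$ have product form. The zeros of every $\Phi_{ki}$ are isolated. Moreover, there is a partition $[d]=G_1\cup\dots\cup G_d$, with empty parts allowed, such that $\operatorname{sgn}x_{G_i}$ depends only on $\hat x_i$. Off a null set, this sign vector takes at most $w(\Phi)$ values.*

*Proof.* The gradient of $x_k=\prod_i\Phi_{ki}(\hat x_i)$ never vanishes. It would vanish somewhere if one factor had a zero with zero derivative, or if two different factors had zeros. Put $k\in G_i$ if $\Phi_{ki}$ has a zero, and $k\in G_1$ if no factor has one. All remaining factors have constant sign. ∎

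We write $\hat X^\circ$ for the open dense product set on which no $x_k$ vanishes.

## 3. Low-rank coordinate systems

### 3.1. Classification

For a map of product form, let $\gamma_i=(\log|\Phi_{ki}|)_{k=1}^d$.

**Theorem 3.1** (**classification**). *A diffeomorphism of product form is rank 1 stable if and only if, after renumbering the variables $\hat x_i$, there is an invertible matrix $A$ such that*
$$B(\hat x)=A^{-1}\big[\gamma_1'(\hat x_1),\dots,\gamma_d'(\hat x_d)\big]$$
*is lower triangular throughout $\hat X^\circ$. In that case, on each component of $\hat X^\circ$ there are univariate reparametrizations $\xi_i=\xi_i(\hat x_i)$ and $C^1$ functions $g_{ji}$ such that*
$$x_k=\pm\exp\Big(\sum_{j=1}^dA_{kj}v_j\Big),\qquad v_j=\xi_j+\sum_{i<j}g_{ji}(\xi_i).\tag{1}$$
*Conversely, (1) defines a rank 1 stable map for every invertible $A$ and all $C^1$ functions $g_{ji}$.*

*Proof.* On $\hat X^\circ$ we have
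$$\det\mathcal J_\Phi=x_1\cdots x_d\,\det[\gamma_1',\dots,\gamma_d'].\tag{2}$$
Let $\Phi$ be rank 1 stable. Since $\det\mathcal J_\Phi$ has constant sign, the last determinant in (2) is a product of nonvanishing univariate functions. Fix $a\in\hat X^\circ$ and set $A=[\gamma_1'(a_1),\dots,\gamma_d'(a_d)]$. Then $\det B=\prod_i\delta_i(\hat x_i)$, where we may normalize $\delta_i(a_i)=1$.

Setting $\hat x_i=a_i$ turns the $i$-th column of $B$ into $e_i$. Doing so for all $i\notin S$ gives $\det B_{SS}=\prod_{i\in S}\delta_i$. In particular $\delta_i=B_{ii}$, and hence
$$\det B_{SS}=\prod_{i\in S}B_{ii}\qquad\text{for all }S\subset[d].\tag{3}$$

Draw an arc $i\to j$ if $i\ne j$ and $B_{ji}\not\equiv0$. Suppose there is a directed cycle, and let $S$ be the vertex set of a shortest one. There are no other arcs within $S$, so
$$\det B_{SS}=\prod_{i\in S}B_{ii}\ \pm\prod_{i\to j\text{ in the cycle}}B_{ji}(\hat x_i).$$
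The factors of the second product depend on different variables and can be made nonzero simultaneously. This contradicts (3). The graph is therefore acyclic, and a topological ordering makes $B$ lower triangular.

Conversely, if $B$ is triangular, then (2) is a product of univariate functions on $\hat X^\circ$, and by continuity on $\hat X$.

To obtain (1), let $v=A^{-1}\sum_i\gamma_i$. On a component of $\hat X^\circ$, the function $(A^{-1}\gamma_i)_j$ is constant for $i>j$ and has nonzero derivative for $i=j$. Take $\xi_j=\sum_{i\ge j}(A^{-1}\gamma_i)_j$. Finally, every map (1) is injective, has product form, and has absolute Jacobian determinant $|\det A|\prod_k|x_k|$. ∎

The cycle argument is in the spirit of the triangularization of strongly nilpotent Jacobian matrices [9].

### 3.2. Gaussians of rank one

A *binary forest* on $[d]$ starts from a partition of $[d]$ into *roots*, and repeatedly splits a set into two *siblings* until only singletons remain. Its *polyspherical coordinates* [16] are the radii $|x_S|$ of the roots and the angles $\arctan(|x_{S'}|/|x_{S''}|)$ of the sibling pairs. These systems are rank 1 stable on each orthant. They include Cartesian and hyperspherical coordinates.

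**Theorem 3.2** (**exact rank one**). *Let $f(x)\propto\exp(-\frac12x^\top\Gamma x)$, with $\Gamma$ symmetric positive definite.*

1. *There is a rank 1 stable $\Phi$, on some box, for which $f\circ\Phi$ has rank one if and only if each row of $\Gamma$ has at most one nonzero off-diagonal entry.*
2. *Let $\Gamma=I$ and let $\Phi$ be rank 1 stable. Then $f\circ\Phi$ has rank one if and only if, on each component of $\hat X^\circ$, the variables $\hat x_i$ are polyspherical coordinates up to order and univariate reparametrization.*

*Proof.* Suppose that $f\circ\Phi$ has rank one, and work on a component with normal form (1). Then $q(x)=x^\top\Gamma x$ is a sum of univariate functions of the $\xi_i$.

*Step 1: homogeneous parts.* Fix a *level* $j\in\{0,\dots,d\}$ and put
$$\lambda_k=(A_{k,j+1},\dots,A_{kd}),\qquad q_\lambda(x)=\sum_{\lambda_k+\lambda_l=\lambda}\Gamma_{kl}x_kx_l.$$
Write $\xi'=(\xi_1,\dots,\xi_j)$ and $u_m=\xi_m+\sum_{j<i<m}g_{mi}(\xi_i)$ for $m>j$. Then $(\xi',u)$ are coordinates on a product of open sets, and $x_k=a_k(\xi')e^{\langle\lambda_k,u\rangle}$ for suitable functions $a_k$. Thus
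$$q=\sum_\lambda q_\lambda(a(\xi'))\,e^{\langle\lambda,u\rangle}.$$
This is a function of $\xi'$ plus a function of $u$. Linear independence of exponentials yields constants $c_\lambda$ with
$$q_\lambda(x)=c_\lambda e^{\langle\lambda,u\rangle}\qquad(\lambda\ne0).\tag{4}$$

*Step 2: blocks.* Let $\Lambda$ be the set of distinct nonzero vectors among the $\lambda_k$. Call the sets $S_\lambda=\{k:\lambda_k=\lambda\}$, $\lambda\in\Lambda$, the *blocks* of level $j$.

Replace $x_k$ by $t^{|\lambda_k|^2}x_k$ in $q_{2\lambda}$, divide by $t^{2|\lambda|^2}$, and let $t\downarrow0$. By strict convexity of $|\cdot|^2$, the limit is the restriction of $q$ to the variables in $S_\lambda$. These limits are nonzero forms in disjoint sets of variables. Hence the polynomials $q_{2\lambda}$, $\lambda\in\Lambda$, have independent gradients at some point, and therefore on a dense set.

By (4) they depend only on $u$, so $|\Lambda|\le d-j$. Since $A$ is invertible, $\Lambda$ spans $\mathbb R^{d-j}$ and is thus a basis. Consequently $q_{2\lambda}$ is exactly the restriction of $q$ to $S_\lambda$. For distinct $\lambda,\lambda'\in\Lambda\cup\{0\}$, the form $q_{\lambda+\lambda'}$ is the bilinear coupling between the two classes.

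For distinct $\lambda,\lambda'\in\Lambda$, (4) now gives polynomial identities
$$q_\lambda^2=c\,q_{2\lambda},\qquad q_{\lambda+\lambda'}^2=c'q_{2\lambda}q_{2\lambda'}.$$
Comparing degrees in the first gives $q_\lambda=0$. If $q_{\lambda+\lambda'}\ne0$, the second says that this bilinear form has no zero with both arguments nonzero. Both blocks must then be singletons. We have shown:
$$\Gamma_{kl}\ne0\text{ and }\lambda_k\ne\lambda_l\quad\Longrightarrow\quad\{k\}\text{ and }\{l\}\text{ are blocks}.\tag{5}$$

*Step 3: the forest.* Passing from level $j$ to level $j-1$ prepends one entry to each $\lambda_k$ and increases the number of blocks by exactly one. So either one block splits in two, or one new block leaves the class $\{k:\lambda_k=0\}$. Level $d$ has no blocks, and level $0$ has $d$ singletons. The blocks therefore form a binary forest.

If $k\ne l$ and $\Gamma_{kl}\ne0$, apply (5) at the step that separates $k$ from $l$. It shows that $\{k\}$ and $\{l\}$ are siblings. This proves necessity in part 1.

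Now let $\Gamma=I$, so that $q_{2\lambda}=|x_{S_\lambda}|^2$. If a block splits into $S',S''$ at level $j-1$, their vectors differ only in the new entry. By (4),
$$|x_{S'}|/|x_{S''}|=ce^{c'\xi_j}\qquad\text{with }c'\ne0.$$
The same formula holds for $|x_S|$ if $S$ is a new root. This proves necessity in part 2.

*Step 4: sufficiency.* In part 1, $\Gamma$ decomposes into blocks of size one or two. Keep the Cartesian coordinate on a block of size one. On a block of size two, with quadratic form $q_2$, use
$$(x_k,x_l)=\rho\,(\cos\theta,\sin\theta)\big/\sqrt{q_2(\cos\theta,\sin\theta)}.$$
The Jacobian determinant is $\rho/q_2(\cos\theta,\sin\theta)$, and $q_2(x_k,x_l)=\rho^2$.

In part 2, $|x|^2$ is the sum of the squared root radii. The continuous mixed derivatives $\partial_i\partial_j|\Phi|^2$, $i\ne j$, therefore vanish on $\hat X^\circ$ and hence on $\hat X$. ∎

### 3.3. A universal transformation

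In the plane, the spiral $(t,\eta)\mapsto e^{\varepsilon t+\eta}(\sin t,\cos t)$, with $0<\eta<2\pi\varepsilon$, is rank 1 stable. For small $\varepsilon$, a continuous density hardly depends on $\eta$. To extend this space-filling idea to all dimensions, we need a system in which a single angle controls all $d$ signs.

For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and $u\in\mathbb R^{d-1}$, put $\sigma=\sum_ku_k$ and define $x=\Psi(\theta,u)$ by
$$x_1=e^{u_1}\sin\theta,\qquad x_k=2e^{u_k}\cos(2^{k-2}\theta)\quad(1<k<d),\qquad x_d=e^{\sigma}\cos(2^{d-2}\theta).$$
As $\theta$ turns once, the signs run through the binary reflected Gray code.

**Lemma 3.3** (**polar coordinates with one angle**). *The map $\Psi$ is injective, its image contains $(\mathbb R\setminus\{0\})^d$, and $|\det\mathcal J_\Psi|=2^{d-2}e^{2\sigma}$.*

*Proof.* The double angle formula gives
$$x_1\cdots x_k=e^{u_1+\dots+u_k}\sin(2^{k-1}\theta),\qquad1\le k<d.\tag{6}$$
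In particular,
$$(x_1\cdots x_{d-1},\,x_d)=e^\sigma\big(\sin(2^{d-2}\theta),\cos(2^{d-2}\theta)\big).\tag{7}$$
So $x$ determines $\sigma$ and $2^{d-2}\theta\in\mathbb T$. If $2^k\theta$ is known, then $2^{k-1}\theta$ is known up to adding $\pi$. Its sine and cosine have the signs of $x_1\cdots x_k$ and $x_{k+1}$, which removes the ambiguity. Thus $x$ determines $\theta$.

At most one coordinate of $x$ vanishes, because after a vanishing trigonometric factor all later ones equal $\pm1$. Hence all but at most one of the $u_k$ can be read off, and $\sigma$ gives the remaining one. This proves injectivity.

Given $x$ without zero entries, define $\sigma$ and an angle by (7). For $k=d-2,\dots,1$, halve the angle so that its cosine has the sign of $x_{k+1}$. Inductively, its sine then has the sign of $x_1\cdots x_k$. With the final angle $\theta$, the first $d-1$ defining equations can be solved for $u$. Equation (6) gives $\sum_ku_k=\sigma$, so the last defining equation holds as well.

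For the determinant, compose $\Psi$ with
$$x\mapsto(x_1,\dots,x_{d-2},\,x_1\cdots x_{d-1},\,x_d),$$
whose Jacobian determinant is $x_1\cdots x_{d-2}$. By (7), the Jacobian of the composition is block triangular in the variables $(u_1,\dots,u_{d-2},\sigma,\theta)$. Its absolute determinant is $|x_1\cdots x_{d-2}|\,2^{d-2}e^{2\sigma}$. Divide and extend by continuity. ∎

**Theorem 3.4** (**universal rank one approximation**). *There are smooth rank 1 stable maps $\Phi^{(n)}$, $n\in\mathbb N$, with the following property. For every probability density $f$ on $\mathbb R^d$ there are functions $g_n\ge0$, vanishing outside the image of $\Phi^{(n)}$, such that $g_n\circ\Phi^{(n)}$ depends only on the first variable and*
$$\|f-g_n\|_{L^1}\to0.$$
*In particular, size $2^d+1$ suffices for every density and every positive tolerance.*

*Proof.* Tile $[-n,n]^{d-1}$ by cubes $c_j+[0,1/n]^{d-1}$, $j=0,\dots,N$. Number them back and forth, starting in a corner, so that consecutive tiles share a facet.

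Choose disjoint closed intervals $I_{N-1}<\dots<I_0$ in $(0,1/n)$. Let $\chi_j\colon[0,2\pi]\to[0,1]$ be smooth, equal to $0$ to the left of $I_j$ and to $1$ to its right. Define a smooth path by
$$c(2\pi j+\theta)=c_j+\chi_j(\theta)(c_{j+1}-c_j),\qquad0\le j<N,\quad0\le\theta\le2\pi,$$
and set
$$\Phi^{(n)}(t,\eta)=\Psi(t,c(t)+\eta),\qquad(t,\eta)\in(0,2\pi N)\times(0,1/n)^{d-1}.$$
Each component is a function of $t$ times exponentials of individual $\eta_i$. The same holds for
$$|\det\mathcal J_{\Phi^{(n)}}|=2^{d-2}\exp\Big(2\sum_i\big(c(t)_i+\eta_i\big)\Big).$$

For injectivity, fix $\theta\in[0,2\pi)$ and consider the open cubes $c(2\pi i+\theta)+(0,1/n)^{d-1}$, $0\le i<N$. By the ordering of the intervals, there is $j$ such that $\chi_i(\theta)=0$ for $i<j$ and $\chi_i(\theta)=1$ for $i>j$. Cube $i$ then occupies tile $i$ if $i<j$, and tile $i+1$ if $i>j$. Cube $j$ lies in the union of tiles $j$ and $j+1$. The cubes are disjoint, so $\Phi^{(n)}$ is injective by Lemma 3.3.

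For $f\in L^1$, define $\Pi_nf$ by averaging $f\circ\Phi^{(n)}$ over $\eta$ with the Jacobian weight, and set $\Pi_nf=0$ outside the image. The operator $\Pi_n$ is a positive linear contraction of $L^1$.

Suppose that $f$ is continuous with compact support in $(\mathbb R\setminus\{0\})^d$. Then $f\circ\Psi$ is continuous with compact support. For $\theta\ge1/n$, the cubes occupy all tiles except the corner tile $0$. Hence $(\Pi_nf)\circ\Psi\to f\circ\Psi$ almost everywhere, boundedly, and with supports in a fixed compact set. Thus $\Pi_nf\to f$ in $L^1$. Such functions are dense, so the convergence holds for all $f\in L^1$. Take $g_n=\Pi_nf$. ∎

This construction moves the whole difficulty into one univariate function, so it is not an efficient algorithm. It does show that a lower bound must involve the transformation.

## 4. Error estimates

We now bound the error of an arbitrary layered representation from below. Lemma 2.4 lets us discard everything about the transformation except its signs.

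Let $x$ have density $\tilde f_0$ and put $s=\operatorname{sgn}x$. For a Borel set $E\subset\mathbb R^d$ and $S\subset[d]$, define
$$\omega(E,S)=\max_{\mu,\nu}\sum_{a,a'}\sqrt{\mathbb P(x\in E,\ s_S=a,\ s_{S^c}=a')\,\mu(a)\,\nu(a')},$$
where $\mu$ and $\nu$ range over probability vectors on $\{\pm1\}^S$ and $\{\pm1\}^{S^c}$. Equivalently, $\omega(E,S)$ is the spectral norm of the entrywise square root of this matrix of probabilities.

**Lemma 4.1** (**domination by a product**). *If a real matrix $Q$ has rank at most $r$, there are probability vectors $\mu,\nu$ such that*
$$|Q(a,a')|\le r\,|Q|_1\,\mu(a)\,\nu(a').$$

*Proof.* Assume $Q\ne0$. By Auerbach's lemma [17], the row space has a basis $b_1,\dots,b_{r'}$, with $r'\le r$ and $|b_i|_1=1$, in which all coefficients of a vector $v$ are bounded by $|v|_1$. Take $\mu(a)=|Q(a,\cdot)|_1/|Q|_1$ and $\nu(a')=\frac1{r'}\sum_i|b_i(a')|$. ∎

**Assumption 4.2.** There are a Borel set $E$ and numbers $M,\beta>0$ with the following properties.

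- **(A1)** $\mathbb P(s_S=a)\le\beta$ whenever $|S|>M$ and $a\in\{\pm1\}^S$.
- **(A2)** For every chain $\emptyset=S_0\subseteq\dots\subseteq S_d=[d]$ with $|S_j\setminus S_{j-1}|\le M$, there are Borel sets $E_1,\dots,E_{d-1}$ covering $E$ such that $\sum_j\omega(E_j,S_j)\le\beta$.

**Theorem 4.3** (**a priori lower bound**). *Under Assumption 4.2, every layered representation $g$ satisfies*
$$\|\tilde f_0-g\|_{L^1}\ge\mathbb P(E)-\beta\operatorname{size}(g).$$

*Proof.* Put $\Delta_\ell=\int_{X^\ell}(\tilde f_0-|\tilde f_0-g_\ell|)$, so that $1-\|\tilde f_0-g\|_{L^1}=\sum_\ell\Delta_\ell$. Since the layers are disjoint, it suffices to show
$$\Delta_\ell\le\mathbb P(X^\ell\setminus E)+\beta\big(r_\ell+w(\Phi^\ell)\big).\tag{8}$$
Let $G_1,\dots,G_d$ be the partition from Lemma 2.4. If some $|G_i|>M$, then (A1) gives $\Delta_\ell\le\mathbb P(X^\ell)\le\beta\,w(\Phi^\ell)$.

Otherwise, apply (A2) to $S_j=G_1\cup\dots\cup G_j$. For $e\in\{\pm1\}^d$, let $P(e)$ and $Q(e)$ be the integrals of $\tilde f_0$ and $g_\ell$ over the part of $X^\ell$ with sign vector $e$. Then
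$$\Delta_\ell\le|P|_1-|P-Q|_1\le\sum_e\min\{P(e),|Q(e)|\}.$$
If $|Q|_1>2$, the middle expression is negative. We may therefore assume $|Q|_1\le2$.

By rank 1 stability, $(g_\ell\circ\Phi^\ell)|\det\mathcal J_{\Phi^\ell}|$ is a sum of at most $r_\ell$ products of a function of $\hat x_1,\dots,\hat x_j$ and a function of the other variables. The signs in $S_j$ depend only on the first group of variables, and the other signs only on the second. Integration shows that $Q$, unfolded along $(S_j,S_j^c)$, has rank at most $r_\ell$.

Moreover,
$$P(e)\le\mathbb P(X^\ell\setminus E,\ s=e)+\sum_j\mathbb P(E_j,\ s=e).$$
Using $\min\{p,q\}\le\sqrt{pq}$ and Lemma 4.1, we obtain
$$\begin{aligned}\Delta_\ell&\le\mathbb P(X^\ell\setminus E)+\sum_j\sum_e\sqrt{\mathbb P(E_j,\ s=e)\,|Q(e)|}\\&\le\mathbb P(X^\ell\setminus E)+\sqrt{2r_\ell}\,\sum_j\omega(E_j,S_j).\end{aligned}$$
Since $\sqrt{2r_\ell}\le r_\ell+1$, this proves (8). ∎

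**Remark 4.4** (**variants**). In [7], the complement of the layers carries a Gaussian tail. This lowers the bound by at most the $\tilde f_0$-mass of that complement. For probability densities $g$, Hellinger and Kullback–Leibler bounds follow from $\|\tilde f_0-g\|_{L^1}\le2\|\tilde f_0^{1/2}-g^{1/2}\|_{L^2}$ and from Pinsker's inequality. Squared tensor trains [4] are covered with $r_\ell^2$ in place of $r_\ell$.

## 5. Applications

### 5.1. Gaussians with nearly standard covariance

Let $\mathcal A$ be the adjacency matrix of a 3-regular graph on $[d]$ in which at least $h\min\{|S|,|S^c|\}$ edges leave every set $S$. For a fixed $h>0$, such graphs exist for all large even $d$ [1]. We use induced matchings in expanders, a familiar device in circuit lower bounds; see for instance [3].

**Theorem 5.1** (**Gaussian perturbed prior**). *Let $0<\delta<1$, and let $\tilde f_0$ be the density of $\mathcal N(0,\Sigma)$ with $\Sigma=I+\frac\delta3\mathcal A$. Then $\|\Sigma-I\|_2\le\delta$, and every layered representation satisfies*
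$$\|\tilde f_0-g\|_{L^1}\ge1-e^{-h\delta^2d/8000}\operatorname{size}(g).$$

*Proof.* We check Assumption 4.2 with $E=\mathbb R^d$, $M=d/3$ and $\beta=e^{-h\delta^2d/8000}$.

A set $S$ contains at least $|S|/4$ pairwise nonadjacent vertices, whose signs are independent and uniform. For $|S|>M$ this gives $\mathbb P(s_S=a)\le2^{-d/12}\le\beta$, since $h\le3$.

A chain as in (A2) contains a set $S_j$ with $d/3\le|S_j|\le2d/3$. At least $hd/3$ edges leave it. Each edge touches, or is joined by an edge to, at most $12$ others. We can therefore choose an induced matching of at least $hd/39$ crossing edges.

The corresponding pairs of coordinates are independent. The signs of each pair have law $\frac14(1+\varrho aa')$, where $\varrho=\frac2\pi\arcsin\frac\delta3\ge\delta/5$. The entrywise square root of this $2\times2$ matrix has norm
$$\tfrac12\big(\sqrt{1+\varrho}+\sqrt{1-\varrho}\big)\le e^{-\varrho^2/8}.$$
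By Cauchy–Schwarz, discarding the other signs cannot decrease $\omega$. Spectral norms multiply under tensor products, so $\omega(\mathbb R^d,S_j)\le e^{-h\delta^2d/7800}\le\beta$. Take $E_j=\mathbb R^d$ and all other $E_i$ empty, and apply Theorem 4.3. ∎

**Remark 5.2** (**centring matters**). The map $x_k=t\exp((\Sigma^{1/2}\hat x)_k/t)$ is rank 1 stable with $w=1$. As $t\to\infty$, $x-t\mathbf 1$ converges to $\Sigma^{1/2}\hat x$ in $C^1$ on bounded boxes. For any tolerance and sufficiently large $t$, the translate $\mathcal N(t\mathbf 1,\Sigma)$ therefore has a representation of size $2$.

### 5.2. A banana density under affine transport

Call an affine transport *$K$-admissible* if $\tilde T^{-1}(y)=Ry+b$, where the singular values of $R$ lie in $[1/K,K]$ and $|b|\le K\sqrt d$.

Write $d=n+D$, and let $(z,\zeta)\in\mathbb R^n\times\mathbb R^D$ be standard Gaussian. The angles $\vartheta_i=\pi\operatorname{erf}(z_i/\sqrt2)$ are independent and uniform on $(-\pi,\pi)$. For frequencies $\lambda_1,\dots,\lambda_D\in\mathbb N_0^n$, set
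$$m_j=\sqrt2\cos\langle\lambda_j,\vartheta\rangle,\qquad T(z,\zeta)=(z,\ \zeta+m(z)).$$
We regard $m$ as a function of either $z$ or $\vartheta$. The target is the density of $T(z,\zeta)$,
$$f(z,v)=(2\pi)^{-d/2}\exp\big(-\tfrac12|z|^2-\tfrac12|v-m(z)|^2\big).\tag{9}$$
For $\alpha\in\mathbb T^n$, let $Z(\alpha)=\frac1n\sum_ie^{\mathrm i\alpha_i}$.

**Lemma 5.3** (**choice of frequencies**). *For every $\varepsilon\in(0,1)$ there is $\kappa_0\in(0,\frac12)$ with the following property. Fix $\kappa\in(0,\kappa_0]$ and let $n=\lfloor\kappa d\rfloor$. For all large $d$ there are frequencies such that:*

- **(a)** *the phases $\langle\lambda_j,\vartheta\rangle\in\mathbb T$ are uniform and 4-wise independent;*
- **(b)** *the numbers $|\lambda_j|_1$ and the Lipschitz constant of $z\mapsto m(z)$ are bounded independently of $d$;*
- **(c)** *$\big|\sum_j\cos\langle\lambda_j,\alpha\rangle\big|\le\varepsilon D$ whenever $|Z(\alpha)|\le17/18$.*

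*Proof.* Choose an integer $p\ge5$ with $(17/18)^p\le\varepsilon/8$. Draw $D'=\lfloor(1+\varepsilon/4)D\rfloor$ independent frequencies, each a sum of $p$ independent, uniformly chosen coordinate vectors.

The expectation of $\cos\langle\lambda_j,\alpha\rangle$ is $\operatorname{Re}(Z(\alpha)^p)$. Both this function and the empirical mean over $j$ are $p$-Lipschitz in the maximum norm. Apply Hoeffding's inequality with deviation $\varepsilon/8$ on an $\varepsilon/(16p)$-net of $\mathbb T^n$. The two functions then differ by at most $\varepsilon/4$ everywhere, except with probability
$$2(Cp/\varepsilon)^ne^{-D'\varepsilon^2/128},$$
where $C$ is an absolute constant. This tends to zero if $\kappa_0$ is small. On the good event, the sum in (c) over all $D'$ frequencies has modulus at most $\frac38\varepsilon D'\le\frac12\varepsilon D$. Thus (c) holds after deleting any $D'-D$ frequencies.

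The probability that the support of some frequency is covered by the supports of three others is at most $D'^4(3p/n)^p\to0$. If this does not happen, then among any four frequencies each uses an index that the other three do not. Conditioning on the remaining angles proves (a).

The load $L_i=\sum_j(\lambda_j)_i$ is binomial with bounded mean, so $\mathbb EL_i^2$ is bounded independently of $d$. At most $\sum_iL_i^2/\Delta$ frequencies use an index with load above $\Delta$. For a sufficiently large constant $\Delta$, this number is at most $D'-D$ with probability at least $1/2$. Delete these frequencies, and further ones until $D$ remain. The frequency matrix now has row sums $p$ and column sums at most $\Delta$, so its spectral norm is at most $\sqrt{p\Delta}$. Since $\cos$ and $\operatorname{erf}$ are Lipschitz, (b) follows. ∎

By (a) and the evenness of $m$, the density (9) has mean zero and covariance $\operatorname{diag}(I_n,2I_D)$. Its only critical point is $(0,\sqrt2\,\mathbf 1)$, where the Hessian of $-\log f$ is $I$. Hence moment matching and the Laplace approximation are both $2$-admissible, also when combined with an arbitrary rotation.

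**Theorem 5.4** (**no admissible affine transport suffices**). *For every $K\ge2$ there are $c,C>0$ such that, for all large $d$, some density (9) has the following properties.*

1. *The exact transport $T$ is real analytic. Both $T$ and $T^{-1}$ are $C$-Lipschitz and can be evaluated with at most $Cd$ arithmetic operations and evaluations of $\cos$ and $\operatorname{erf}$.*
2. *For every $K$-admissible affine transport and every layered representation $g$, the perturbed prior satisfies*
$$\|\tilde f_0-g\|_{L^1}\ge1-e^{-cd}\operatorname{size}(g).$$

With the exact transport, one hyperspherical layer of rank one reaches any tolerance, so size $5$ suffices.

*Proof.* Constants depend only on $K$, and $c>0$ may change between occurrences. We use Gaussian concentration [2]: an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-t^2/(2L^2)}$.

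*Step 1: constants.* There is $\tau=\tau(K)\in(0,1)$ such that
$$\mathbb E|t+U+\sigma N|-\mathbb E|t+\sigma N|\ge10\tau\tag{10}$$
whenever $|t|\le2K$, $\sigma\in[1/(2K),K]$, $N$ is standard normal, and $U$ is independent of $N$ with $\mathbb EU=0$, $\mathbb EU^2=\sigma^2$ and $\mathbb EU^4\le3\sigma^4$.

Indeed, the convex function $\psi(t)=\mathbb E|t+\sigma N|$ satisfies $\psi''\ge c$ on $[-2K-1,2K+1]$. Hence
$$\psi(t+U)-\psi(t)-\psi'(t)U\ge\tfrac c2\min\{U^2,1\}.$$
The Paley–Zygmund inequality gives $\mathbb P(U^2\ge\sigma^2/2)\ge1/12$, which proves (10).

Set
$$\varepsilon=\frac{\tau^2}{4K^2},\qquad\kappa=\min\Big\{\kappa_0,\frac{\varepsilon}{8K^4}\Big\},\qquad M=\varepsilon d,$$
and take the frequencies of Lemma 5.3. Part 1 follows from (b).

Now fix an admissible transport and split $R=[R_0,R_1]$ into $n$ and $D$ columns. The perturbed prior is the density of
$$x=R_0z+u+R_1\zeta+b,\qquad u=R_1m(z).$$
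Note that $(z,\zeta)$ is a continuous function of $x$.

Let $\sigma_k\le K$ be the norm of the $k$-th row of $R_1$. The rows of $R$ have norm at least $1/K$, and $\|R_0\|_F^2\le K^2n$. Therefore
$$\#\{k:\sigma_k<1/(2K)\}\le\tfrac43K^4n\le\varepsilon d/4.\tag{11}$$
By (a), $u_k$ is centred, with variance $\sigma_k^2$ and fourth moment at most $3\sigma_k^4$.

*Step 2: the set $E$.* Let $E=\{\langle s,u\rangle\ge3\tau d\}$, and put
$$F=|u+R_1\zeta+b|_1-|R_1\zeta+b|_1.$$
Since $\langle s,x\rangle=|x|_1$,
$$\langle s,u\rangle\ge|x|_1-|x-u|_1\ge F-2|R_0z|_1.$$
At most $d/4$ indices have $|b_k|>2K$. By (10) and (11), at least $d/2$ coordinates contribute $10\tau$ or more to $\mathbb EF$. The others contribute nonnegative amounts, by Jensen's inequality. Thus $\mathbb EF\ge5\tau d$.

The function $F$ is $\mathcal O(\sqrt d)$-Lipschitz in $(z,\zeta)$, so $F\ge4\tau d$ except with probability $e^{-cd}$. Also $|z|\le2\sqrt n$ except with probability $e^{-n/2}$, and then $|R_0z|_1\le2K\sqrt\kappa\,d\le\tau d/2$. Hence
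$$\mathbb P(E)\ge1-2e^{-cd}.$$

*Step 3: condition (A1).* Let $|S|>\varepsilon d$ and $a\in\{\pm1\}^S$, and put
$$V=\sum_{k\in S}\max\{-a_kx_k,0\}.$$
By (11) and the bound on $|b|$, at least $\varepsilon d/2$ indices of $S$ satisfy both $\sigma_k\ge1/(2K)$ and $|b_k|\le2K/\sqrt\varepsilon$. The vector $R_0z+u$ is centred and independent of $\zeta$. Jensen's inequality therefore gives
$$\mathbb EV\ge\sum_{k\in S}\mathbb E\max\{-a_k(b_k+\sigma_kN),0\}\ge cd.$$
The function $V$ is $\mathcal O(\sqrt d)$-Lipschitz and vanishes when $s_S=a$. Thus $\mathbb P(s_S=a)\le e^{-cd}$.

*Step 4: a covering bound.* On $\mathbb T^n$ define
$$\rho(\vartheta,\vartheta')=\min_{\varphi\in\mathbb R,\ \pm}n^{-1/2}\big|e^{\mathrm i\vartheta}-e^{\mathrm i\varphi}e^{\pm\mathrm i\vartheta'}\big|,$$
with exponentials taken entrywise. This is a distance between orbits of a group of isometries of $\mathbb C^n$, so it satisfies the triangle inequality. Moreover,
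$$\rho(\vartheta,\vartheta')^2=2-2\max_\pm|Z(\vartheta\pm\vartheta')|.$$
Hoeffding's inequality for the real and imaginary parts of $Z$ gives, for every fixed $\vartheta'$,
$$\mathbb P\big(\rho(\vartheta,\vartheta')\le1\big)\le8e^{-n/16}.\tag{12}$$
If $\rho(\vartheta,\vartheta')>1/3$, then (c) applies to both $\vartheta+\vartheta'$ and $\vartheta-\vartheta'$. It gives $\langle m(\vartheta),m(\vartheta')\rangle\le2\varepsilon d$.

For $t\in\mathbb R^D$ with $|t|\le K\sqrt d$, let
$$W(t)=\{\vartheta:\langle t,m(\vartheta)\rangle\ge\tau d\}.$$
We argue as in the Johnson bound of coding theory [11]. Suppose $W(t)$ contains $J$ points at mutual distances above $1/3$, and let $\bar m$ be the average of their images under $m$. Since $|m|^2\le2d$,
$$\tau^2d^2\le|t|^2|\bar m|^2\le2K^2d^2\,(1/J+\varepsilon).$$
Thus $J\le1/\varepsilon$. Consequently, $W(t)$ is covered by $\lfloor1/\varepsilon\rfloor$ closed $\rho$-balls of radius $1/3$.

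*Step 5: condition (A2).* Given a chain with steps at most $M$, set
$$E_j=\Big\{\sum_{k\in S_j}s_ku_k\ge\tau d\ \text{ and }\ \sum_{k\notin S_j}s_ku_k\ge\tau d\Big\}.$$
One step changes the partial sum by at most $\sqrt M\,|u|\le\sqrt{2\varepsilon}\,Kd\le\tau d$. On $E$, the first partial sum to reach $\tau d$ is therefore at most $2\tau d$, and the complementary sum is at least $\tau d$. Hence $E_1,\dots,E_{d-1}$ cover $E$.

Fix $j$ and write $S=S_j$. On $E_j\cap\{s_S=a,\ s_{S^c}=a'\}$ we have
$$\vartheta\in W\big(R_1^\top(a,0)\big)\cap W\big(R_1^\top(0,a')\big).$$
Cover these two sets by balls $B_i(a)$ and $B'_{i'}(a')$ as in Step 4. Fix a pair $(i,i')$ and put
$$p(a,a')=\mathbb P\big(s_S=a,\ s_{S^c}=a',\ \vartheta\in B_i(a)\cap B'_{i'}(a')\big),\qquad q(a')=\sum_ap(a,a').$$
Write $a\sim a'$ if $B_i(a)$ meets $B'_{i'}(a')$. For fixed $a$, all such balls $B'_{i'}(a')$ lie in the ball of radius $1$ concentric with $B_i(a)$. The events $s_{S^c}=a'$ are disjoint, so (12) gives
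$$\sum_{a':\,a\sim a'}q(a')\le8e^{-n/16}.$$
Applying Cauchy–Schwarz first in $a$ and then in $a'$, we obtain
$$\sum_{a,a'}\sqrt{p(a,a')\,\mu(a)\,\nu(a')}\le\Big(\sum_{a\sim a'}\mu(a)\,q(a')\Big)^{1/2}\le3e^{-n/32}$$
for all probability vectors $\mu,\nu$. Summing over $i,i'$ and $j$, and using subadditivity of the square root, yields
$$\sum_j\omega(E_j,S_j)\le3d\,\varepsilon^{-2}e^{-n/32}\le e^{-cd}$$
for large $d$.

Theorem 4.3 now bounds the error below by $1-2e^{-cd}-e^{-cd}\operatorname{size}(g)$. Since $\operatorname{size}(g)\ge2$, part 2 follows after decreasing $c$. ∎

## 6. Conclusion

Rank 1 stable transformations are triangular in logarithmic coordinates, up to a constant matrix. Few of them factorize a Gaussian exactly, yet one fixed sequence of them approximately factorizes every density. Once the orthant number is counted together with ranks and layers, the worst-case size at any fixed $L^1$ error below $1$ is $2^{\Theta(d)}$.

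This limits how far work can be shifted from the transport to the tensor approximation. For the density (9), a nonlinear transport of linear cost gives constant size, while every admissible affine transport forces exponential size.

The results are asymptotic, and the exponents in the lower bounds are small. Two questions remain open:

- *transport:* whether Theorem 5.4 extends to ill-conditioned or far off-centre affine maps. Remark 5.2 shows that signs alone cannot decide this.
- *rank:* which centred Gaussians have exact finite rank greater than one in some rank 1 stable system.
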